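\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathcal{E}}

\title{Additive Average Schwarz Method with a Sparse Coarse Space for
Two-Dimensional Mortar Problems with Arbitrary Scalar Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we construct a coarse space for the additive average Schwarz method applied to piecewise linear mortar discretizations of elliptic problems in two dimensions. The subdomains are simple polygons with shape regular meshes, and the scalar coefficient may have any contrast and any geometry. For a subdomain with $n_i$ boundary nodes, we prescribe a number $M_i\ge0$ and use at most $M_i$ enrichment functions. We prove that the condition number is at most $C\max_i(1+n_i/(M_i+1))$, where $C$ depends only on the shape regularity. At most six local coarse functions are nonzero at any node, and the local coarse matrix has $O(n_i)$ nonzero entries. For quasi-uniform meshes, the condition number is thus $O(H/h)$ without any enrichment and $O(1)$ with $O(H/h)$ enrichment functions per subdomain. No eigenvalue enters the construction or the bound. In the worst case over the coefficients, the bound is sharp among coarse spaces with such a sparse basis.

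\medskip\noindent\textbf{Keywords} Domain decomposition $\cdot$ Additive average Schwarz method $\cdot$ Mortar finite elements $\cdot$ High contrast $\cdot$ Sparse coarse space
\end{abstract}

\section{Introduction}

A two-level Schwarz preconditioner combines independent subdomain solves with one global problem, and its robustness is decided mainly by the coarse space \cite{TW}. In the additive average Schwarz method of Bj{\o}rstad, Dryja and Vainikko \cite{BDV}, the subdomains do not overlap. The coarse space keeps all interface values and replaces the interior values in each subdomain by one average. Hence the interpolation is trivial, and each subdomain contributes only $O(H/h)$ numbers to the coarse matrix. For coefficients which are constant in each subdomain, the condition number is $O(H/h)$. Additive Schwarz methods of this kind for mortar elements were developed in \cite{BDR}.

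If the coefficient varies inside the subdomains, the bound involves its contrast in the boundary layers \cite{DS}. The usual remedy is to add local eigenfunctions to the coarse space, see, e.g., \cite{GenEO}. For the average method this was done by Marcinkowski and Rahman \cite{MR} and, on nonmatching meshes, by Khademi, Marcinkowski, Acharya and Rahman \cite{KMAR}. The main theorem of \cite{KMAR} states that
\begin{equation}\label{old}
\kappa\le C\,\frac Hh\,\max_i\lambda^{i}_{M_i+1}
\end{equation}
for two types of eigenvalue problems, where $M_i$ eigenfunctions are used in the $i$th subdomain and $\lambda^i_{M_i+1}$ is the largest remaining eigenvalue. This bound is never better than $H/h$, and it does not tell in advance how large $M_i$ must be. For the first type, the number of eigenvalues equal to the contrast can be of the order $(H/h)^2$. For the second type, see Remark~\ref{typeII}.

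The closest later development is the nonoverlapping spectral additive Schwarz method of Yu, Dryja and Sarkis \cite{YDS}, extended to discontinuous Galerkin schemes in \cite{FLS}. It uses eigenvectors of the local Schur complements. For mortar elements, there is also the adaptive BDDC method of Peng, Shu and Wang \cite{PSW}. In these methods a threshold controls the condition number, while the number of selected eigenvectors depends on the coefficient. Each eigenvector gives a coarse function which, in general, fills a whole subdomain. In the limiting case of discrete harmonic extensions one has $\kappa=1$, but both the basis and the local coarse matrices are dense. Spectral sparsification \cite{BSS} can replace such a matrix by a sparse inexact one, but it does not provide a sparse basis.

The main aim of this paper is to show that, in two dimensions, the sparsity of the original average method is compatible with a uniformly bounded condition number for every scalar coefficient. We keep the discretization and the local solvers of \cite{KMAR}. Let the $i$th subdomain be a simple polygon with a shape regular mesh and $n_i$ boundary nodes. For any $M_i\ge0$, we construct a coarse space with at most $M_i$ enrichment functions in this subdomain such that
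\begin{equation}\label{new}
\kappa\le C\max_i\Big(1+\frac{n_i}{M_i+1}\Big).
\end{equation}
At most six local coarse functions are nonzero at a node, and their stiffness matrix has $O(n_i)$ nonzero entries. For quasi-uniform meshes $n_i=O(H/h)$. The choice $M_i=0$ then removes both the eigenvalue and the enrichment from \eqref{old}, and the choice $M_i=n_i$ also removes the factor $H/h$. We know of no earlier coarse space with these properties, even for matching meshes. As in \cite{KMAR}, all interface unknowns remain in the coarse problem, so its dimension can be larger than that of the global problem in \cite{PSW} or in the inexact variants of \cite{YDS}.

The construction replaces the single average by averages on many scales. For constant coefficients, this idea underlies explicit extension operators \cite{HLMN,HZ} and boundary concentrated finite elements \cite{KM}. To find the right scales for an arbitrary coefficient, we regard the mesh as a resistor network, cf.\ \cite{BHV}, and use the rectangle tiling of Brooks, Smith, Stone and Tutte \cite{BSST} as a coordinate system. Rescaling by an energy minimizer has also been used for extension operators on weighted trees \cite{Trees}. We cut the tiling first horizontally and then vertically, in the spirit of \cite{KPR}. The proofs borrow the extremal length argument of Duffin \cite{Duffin}, the splitting of trees from support graph preconditioning \cite{Bern}, and the sampling argument of Clarkson and Shor \cite{CS}.

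The paper is organized as follows. Sections~\ref{S2} and~\ref{S3} describe the discrete problem and the Schwarz method. The coarse space is constructed in Section~\ref{S4}. In Section~\ref{S5}, we prove its stability and sparsity and deduce \eqref{new}. A matching lower bound is given in Section~\ref{S6}.

\section{Discrete problem}\label{S2}

Let a polygonal domain $\Omega\subset\mathbb R^2$ be divided into nonoverlapping simple polygons $\Omega_1,\dots,\Omega_N$. Two of them meet in a whole side, in a vertex, or not at all. Let $f\in L^2(\Omega)$ and $\alpha\in L^\infty(\Omega)$ with $\alpha\ge\alpha_0>0$, and put
\[
a(u,v)=\sum_{i=1}^Na_i(u,v),\qquad a_i(u,v)=\int_{\Omega_i}\alpha\nabla u\cdot\nabla v\,dx .
\]
Each $\Omega_i$ has its own conforming triangulation $\mathcal T_i$ with $n_i$ nodes on $\partial\Omega_i$. We assume that all angles of all triangles are bounded from below. We do not assume quasi-uniformity or any relation between neighboring meshes. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide constants which depend only on the lower bound for the angles.

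Let $X_i$ be the space of continuous piecewise linear functions on $\mathcal T_i$. On each common side $\Gamma_{ij}$, one of the two meshes is chosen as the nonmortar mesh. The mortar space $V_h$ consists of all $u=(u_i)\in\prod_iX_i$ which vanish on $\partial\Omega$ and satisfy
\[
\int_{\Gamma_{ij}}(u_i-u_j)\psi\,ds=0
\]
for every continuous $\psi$ that is piecewise linear on the nonmortar mesh and constant on its end elements. As $\psi=1$ is allowed, $a$ is an inner product on $V_h$. The discrete problem is to find $u_h^*\in V_h$ such that
\[
a(u_h^*,v)=\int_\Omega fv\,dx,\qquad v\in V_h .
\]
Note that the conditions defining $V_h$ involve only the traces $u_i|_{\partial\Omega_i}$.

\section{The additive average Schwarz method}\label{S3}

Let $V^{(i)}\subset V_h$ consist of the functions of $X_i$ which vanish on $\partial\Omega_i$, extended by zero. The coarse space is determined by \emph{local coarse functions} of two kinds:
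\begin{itemize}
\item for each node $z\in\partial\Omega_i$, a function $\Phi_z\in X_i$ which equals one at $z$ and zero at the other nodes of $\partial\Omega_i$;
\item at most $M_i$ \emph{enrichment functions} $\Phi_\mu\in V^{(i)}$.
\end{itemize}
If $Z_i$ denotes their span, the coarse space is $V^{(0)}=V_h\cap\prod_iZ_i$. Its unknowns are the interface unknowns of $V_h$ and at most $\sum_iM_i$ further ones. The coarse spaces of \cite{KMAR} are contained in spaces of this form, where $\Phi_z$ is the nodal basis function and the interior constant counts as one more enrichment function.

Let $T^{(i)}$, $i=0,\dots,N$, be the $a$-orthogonal projection onto $V^{(i)}$, and let $T=\sum_{i=0}^NT^{(i)}$. The spaces $V^{(1)},\dots,V^{(N)}$ are mutually orthogonal. By this and \cite[Lemma~2.5]{TW},
\begin{equation}\label{ASM}
1\le\lambda_{\max}(T)\le2,\qquad
a(T^{-1}u,u)=\min\Big\{\sum_{i=0}^Na(u^i,u^i):\ u=\sum_{i=0}^Nu^i,\ u^i\in V^{(i)}\Big\}.
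\end{equation}

\section{Construction and enrichment of the coarse space}\label{S4}

We fix a subdomain and write $n=n_i$, $M=M_i$. A \emph{chord} is an interior edge which joins two boundary nodes. We first assume that $\mathcal T_i$ has an interior node and no chord. This assumption is removed in Section~\ref{S44}.

\subsection{The network and its tiling}

For an edge $e$, let $c_e$ be the sum of the mean values of $\alpha$ over the triangles of $\mathcal T_i$ containing $e$. Shape regularity gives
\begin{equation}\label{net}
a_i(u,u)\simeq\sum_{e=xx'}c_e\,(u(x)-u(x'))^2,\qquad u\in X_i .
\end{equation}
Let $G$ be the union of the closed interior edges. Functions on $G$ are understood to be continuous, and Lipschitz on each edge. Parametrizing each edge by $[0,1]$, we put
\[
\E(w)=\sum_{e\subset G}c_e\int_0^1|w_e'(t)|^2\,dt .
\]
Linear interpolation of the nodal values does not increase $\E$.

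Let $x_0$ be the third vertex of some triangle with an edge on $\partial\Omega_i$. It is an interior node. Let $g$ minimize $\E$ subject to $g(x_0)=1$ and $g=0$ at the boundary nodes. Two triangles with a common edge share an interior node, so the interior nodes form a connected graph. Hence $0<g\le1$ at these nodes.

We may assume that $g$ is not constant on any edge of $G$. Indeed, identify all boundary nodes with one node $\infty$. The resulting plane multigraph stays connected after the removal of any one node, and $x_0$ is adjacent to $\infty$. Therefore every edge $e=xx'$ lies on a simple path from $x_0$ to $\infty$. The difference $g(x)-g(x')$ is a rational function of the numbers $c_e$. It is not identically zero, as one sees by letting the conductances outside this path tend to zero. It thus suffices to multiply the $c_e$ by generic factors from $[1,2]$, which preserves \eqref{net}.

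We now apply the tiling theorem \cite{BSST}, see also \cite[Chapter~6]{Lov}, to this plane network, whose poles $x_0$ and $\infty$ lie on a common face. It gives a number $D>0$ and closed intervals $\Delta_e,\Delta_x\subset[0,D]$ with the following properties.
\begin{itemize}
\item The rectangles $\Delta_e\times g(e)$, $e\subset G$, tile $[0,D]\times[0,1]$, and $|\Delta_e|=c_e|g(x)-g(x')|$ for $e=xx'$.
\item If $x\ne x_0$, then $\Delta_x$ is tiled by the intervals $\Delta_e$ of the edges along which $g$ increases from $x$. If $x$ is interior, then $\Delta_x$ is tiled by those of the edges along which $g$ decreases from $x$.
\item $\Delta_{x_0}=[0,D]$, and the intervals $\Delta_z$ of the boundary nodes tile $[0,D]$.
\end{itemize}
Here $\Delta_z$ is an interval because the rectangles of the edges at $\infty$ occur in the cyclic order of these edges. For a point $p$ inside an edge $e$, put $\Delta_p=\Delta_e$.

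For all but finitely many $\xi\in[0,D]$, the set $\{p\in G:\xi\in\Delta_p\}$ is then a path from a boundary node to $x_0$. It contains exactly one point with $g(p)=y$ for each $y\in[0,1]$. We call it the \emph{vertical path} at $\xi$ and write $w(\xi,y)$ for the value of $w$ at that point. A change of variables in each rectangle gives
\begin{equation}\label{energy}
\E(w)=\int_0^D\!\!\int_0^1|\partial_yw(\xi,y)|^2\,dy\,d\xi .
\end{equation}
The coefficient no longer appears as a weight in this formula.

\subsection{Strips and cells}

Put $y_k=8^{k-L}$, where the integer $L$ is so large that $g>y_1$ at all interior nodes. Let $Y_0=[0,y_1]$ and $Y_k=[y_{k-1},y_{k+1}]\cap[0,1]$ for $1\le k\le L$. The \emph{strip} of level $k$ and its energy over an interval $J\subset[0,D]$ are
\[
S_k=\{p\in G:g(p)\in Y_k\},\qquad \E_k(w;J)=\int_J\int_{Y_k}|\partial_yw|^2\,dy\,d\xi .
\]
We write $\|\cdot\|_J$ for the norm of $L^2(J)$, and we omit $J$ from the notation if $J=[0,D]$.

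Let $k\ge1$. For $J=[s,t]$ with $s<t$, put
\[
A(J)=\{p\in S_k:\min\Delta_p\le s\},\qquad B(J)=\{p\in S_k:\max\Delta_p\ge t\}.
\]
A function $\theta$ on $S_k$ is \emph{admissible} for $J$ if $\theta=0$ on $A(J)$ and $\theta=1$ on $B(J)$. It is then constant on every edge with $\Delta_e\not\subset(s,t)$, so that $\E_k(\theta)=\E_k(\theta;J)$. We define the resistance $R_k(J)$ by
\[
R_k(J)^{-1}=\min\{\E_k(\theta):\theta\text{ admissible for }J\},
\]
and $R_k(J)=0$ if $A(J)\cap B(J)\neq\emptyset$. It is infinite exactly when no path in $S_k$ joins $A(J)$ to $B(J)$, and it does not decrease when $J$ is enlarged. As a function of $t$ it is a left-continuous step function. It vanishes if $(s,t)$ contains no end point of any $\Delta_e$. Consequently, the recursion
\[
t_0=0,\qquad t_j=\max\{t\in(t_{j-1},D]:\ (t-t_{j-1})\,R_k([t_{j-1},t])\le y_k\}
\]
is well defined and ends with some $t_m=D$. Put $P_j=[t_{j-1},t_j]$ and, for $j<m$, $R_j^*=R_k(P_j\cup P_{j+1})$. Then
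\begin{equation}\label{greedy}
|P_j|\,R_k(P_j)\le y_k,\qquad |P_j|\,R_j^*\ge y_k .
\end{equation}
The second inequality follows from $(t-t_{j-1})R_j^*>y_k$ for $t_j<t\le t_{j+1}$.

We \emph{delete} the point $t_j$, $0<j<m$, if $4|P_{j+1}|R_j^*<y_k$. The retained points divide $[0,D]$ into the \emph{cells} of level $k$. By \eqref{greedy},
\begin{equation}\label{del}
|P_{j+1}|\le\frac{|P_j|}4\ \text{ if $t_j$ is deleted},\qquad
\frac1{R_j^*}\le\frac{4\min(|P_j|,|P_{j+1}|)}{y_k}\ \text{ if $t_j$ is retained}.
\end{equation}
For $0<j<m$, let $\theta_j$ be admissible for $P_j\cup P_{j+1}$ with $\E_k(\theta_j)=1/R_j^*$. Put $\theta_0=1$ and $\theta_m=0$. To a cell $J=[t_j,t_{j'}]$ we assign the function $\chi_J=\theta_j-\theta_{j'}$ on $S_k$. By the definition of $A$ and $B$,
\begin{equation}\label{loc}
\Delta_p\cap P_j\ne\emptyset\quad\Longrightarrow\quad
\theta_l(p)=1\ \text{ for }l\le j-2,\qquad\theta_l(p)=0\ \text{ for }l\ge j+1 .
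\end{equation}

The cells of level $0$ are the intervals $\Delta_z$. Each component of $S_0$ contains exactly one boundary node $z$, and we let $\chi_{\Delta_z}$ be its indicator function. On every level, the functions $\chi_J$ sum to one. Moreover, if $\xi\in\Delta_p$, then $\chi_J(p)=0$ unless $J$ is the cell containing $\xi$ or one of its two neighbors.

\subsection{Labels and the choice of the enrichment}

There may be many more than $n$ cells. We therefore give them labels, and cells with the same label will share one coarse unknown. The cell $\Delta_z$ of level $0$ has the label $z$. For a cell $J$ of level $k\ge1$, consider the labels of level $k-1$ which occupy a part of $J$ of positive length.
\begin{itemize}
\item If there are at most three of them, then $J$ inherits one which occupies the largest part.
\item Otherwise $J$ receives a \emph{new label} $\mu$. We write $J_\mu=J$ and $k_\mu=k$, and we denote the set of these labels of level $k-1$ by $\mathcal C_\mu$.
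\end{itemize}
Let $Q_k(\mu)$ be the union of the cells of level $k$ with the label $\mu$. For a new label $\mu$ and $\nu\in\mathcal C_\mu$, put
\[
\omega_\mu=\frac{|J_\mu|}{y_{k_\mu}},\qquad
\omega_{\mu\nu}=\frac{|J_\mu\cap Q_{k_\mu-1}(\nu)|}{y_{k_\mu}},\qquad
\rho_\mu=\min_{\nu\in\mathcal C_\mu}\Big(\frac1{\omega_{\mu\nu}}+\rho_\nu\Big),
\]
where $\rho_z=0$ for boundary nodes. Let $\pi(\mu)$ be a label $\nu$ attaining the minimum. The map $\pi$ defines a forest whose roots are the boundary nodes.

We go through the new labels $\nu$ in the order of decreasing $k_\nu$, compute
\[
W_\nu=\omega_\nu\rho_\nu+\sum\{W_\mu:\ \pi(\mu)=\nu,\ \mu\text{ not selected}\},
\]
and \emph{select} $\nu$ if $W_\nu>5n/(M+1)$. For any label $\mu$, let $r(\mu)$ be the first member of the sequence $\mu,\pi(\mu),\pi(\pi(\mu)),\dots$ which is selected or is a boundary node.

\subsection{The interpolation operator and the preconditioner}\label{S44}

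Let $\eta_0,\dots,\eta_L$ be the continuous piecewise linear functions on $[0,1]$ with $\eta_k(y_l)=\delta_{kl}$ which are constant on $[0,y_0]$. For a label $\mu$, define $\Psi_\mu\in X_i$ by its nodal values
\[
\Psi_\mu(x)=\sum_{k:\,x\in S_k}\eta_k(g(x))\sum_{J}\chi_J(x),
\]
where $J$ runs through the cells of level $k$ with the label $\mu$. The local coarse functions are
\[
\Phi_\nu=\sum_{\mu:\,r(\mu)=\nu}\Psi_\mu,\qquad\nu\text{ a boundary node or a selected label}.
\]
At a boundary node $z$ only level $0$ contributes. Hence $\Phi_\nu(z)=\delta_{\nu z}$, as required in Section~\ref{S3}. We show in Lemma~\ref{L3} that at most $M$ labels are selected.

For $u\in X_i$, let $U(\xi)=u(\xi,0)$. This is the step function which equals $u(z)$ on $\Delta_z$. Denote its mean over an interval $J$ by $U_J$. Put $\overline u_z=u(z)$ for boundary nodes and $\overline u_\mu=U_{J_\mu}$ for new labels. The average interpolation operator is
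\[
I_0u=\sum_\nu\overline u_\nu\Phi_\nu\in Z_i .
\]
It depends only on the trace of $u$, and it preserves this trace.

A general triangulation is first cut along its chords, of which there are at most $n-3$. Each piece is a single triangle or satisfies our assumption, and the numbers $n'$ of boundary nodes of the pieces add up to at most $3n$. On a single triangle we use the nodal basis. On the other pieces we use the construction above with $M'=\lfloor Mn'/(3n)\rfloor$. Then $\sum M'\le M$ and $n'/(M'+1)\le6n/(M+1)$. The functions belonging to the same boundary node agree on the chords and are joined into one function $\Phi_z$. Theorems~\ref{T1} and~\ref{T2} below follow for $\mathcal T_i$ by summation over the pieces, so it is enough to prove them for one piece.

Let the columns of $\mathbf R_i^T$ represent a basis of $V^{(i)}$, where linearly dependent enrichment functions are discarded. If $\mathbf A$ is the mortar stiffness matrix, then $T$ has the matrix $\mathbf{BA}$ with
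\[
\mathbf B=\sum_{i=0}^N\mathbf R_i^T(\mathbf R_i\mathbf A\mathbf R_i^T)^{-1}\mathbf R_i .
\]
The coarse functions are obtained from linear problems on $G$ and on its strips, separately in each subdomain.

\section{Estimation of the condition number}\label{S5}

By \eqref{ASM}, we have to bound the energy of $I_0u$. We need three lemmas. The first one is a Poincar\'e inequality which rests on planarity.

\begin{lem}\label{L1}
Let $k\ge1$, let $R_k(J)<\infty$, and let $w$ be a function on $S_k$. There are points $q\in A(J)$ and $q'\in B(J)$ such that both $b=w(q)$ and $b=w(q')$ satisfy
\[
\|w(\cdot,y)-b\|_{J'}^2\le2\big(|J'|R_k(J)+8y_k\big)\,\E_k(w;J)
\]
for all intervals $J'\subset J$ and all $y\in Y_k$.
\end{lem}

\begin{proof}
Measure the length of a path in $S_k$ by the total variation of $w$ along it. Let $\gamma$ be a shortest path from $A(J)$ to $B(J)$, possibly a single point, with end points $q,q'$ and length $d_0$. If $d_0>0$ and $d$ is the distance from $A(J)$, then $\theta=\min(d/d_0,1)$ is admissible and $|\theta'|\le|w'|/d_0$. Hence, in all cases,
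\[
d_0^2\le R_k(J)\,\E_k(w;J).
\]
The union of the intervals $\Delta_p$, $p\in\gamma$, is connected, so it contains $J$. Thus $\gamma$ meets the vertical path at almost every $\xi\in J$, and
\[
|w(\xi,y)-b|\le d_0+\int_{Y_k}|\partial_yw(\xi,y')|\,dy' .
\]
It remains to square, to use the Schwarz inequality with $|Y_k|\le8y_k$, and to integrate over $J'$.
\end{proof}

For $u\in X_i$ and $k\ge1$, we introduce the quantity
\[
\varepsilon_k(J)=\E_k(u;J)+y_k^{-1}\|u(\cdot,y_k)-U\|_J^2,
\]
which is additive in $J$. We write $\varepsilon_k=\varepsilon_k([0,D])$.

\begin{lem}\label{L2}
For all $u\in X_i$ the following estimates hold.
\begin{enumerate}
\item[(a)] $\sum_{k=1}^L\varepsilon_k\lesssim\E(u)$.
\item[(b)] $\|U-U_J\|_J^2\lesssim y_k\varepsilon_k(J)$ for every cell $J$ of level $k\ge1$.
\item[(c)] Let $\beta$ be a step function with arbitrary values $\beta_J$ on the cells of level $k\ge1$, and let $v=\sum_J\beta_J\chi_J$. Then
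\[
\E_k(v)+y_k^{-1}\sup_{y\in Y_k}\|v(\cdot,y)-U\|^2\lesssim\varepsilon_k+y_k^{-1}\|\beta-U\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{energy}, $\sum_k\E_k(u)\le2\E(u)$. The Schwarz inequality with the weight $y^{1/2}$ gives
\[
y_k^{-1}|u(\xi,y_k)-U(\xi)|^2\le2\int_0^{y_k}(y/y_k)^{1/2}|\partial_yu(\xi,y)|^2\,dy .
\]
We integrate in $\xi$ and use $\sum_{k:\,y_k\ge y}(y/y_k)^{1/2}\le2$.

(b) Let $J$ be any interval with $R_k(J)<\infty$. Lemma~\ref{L1} with $w=u$ and $y=y_k$ yields a number $b$ such that
\[
\|U-b\|_{J'}^2\lesssim\big(y_k+|J'|R_k(J)\big)\varepsilon_k(J),\qquad J'\subset J .
\]
Write $U_j=U_{P_j}$. Taking $J=J'=P_j$ and using \eqref{greedy}, we get
\begin{equation}\label{P1}
\|U-U_j\|^2_{P_j}\lesssim y_k\varepsilon_k(P_j).
\end{equation}
If $R_j^*<\infty$, we take $J=P_j\cup P_{j+1}$ with $J'=P_j$ and $J'=P_{j+1}$, and get
\begin{equation}\label{P2}
(U_{j+1}-U_j)^2\lesssim\Big(R_j^*+\frac{y_k}{|P_j|}+\frac{y_k}{|P_{j+1}|}\Big)\varepsilon_k(P_j\cup P_{j+1}).
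\end{equation}
Now let $J=P_l\cup\dots\cup P_{l'}$ be a cell, and put $d_j=|P_j|(U_j-U_l)^2$. For $l\le j<l'$ the point $t_j$ was deleted. So $|P_{j+1}|\le|P_j|/4$, and the bracket in \eqref{P2} is at most $2y_k/|P_{j+1}|$. Therefore
\[
d_{j+1}\le2|P_{j+1}|(U_j-U_l)^2+2|P_{j+1}|(U_{j+1}-U_j)^2\le\tfrac12d_j+Cy_k\varepsilon_k(P_j\cup P_{j+1}).
\]
Since $d_l=0$, summation gives $\sum_jd_j\lesssim y_k\varepsilon_k(J)$. With \eqref{P1}, this bounds $\|U-U_l\|_J^2$, and hence $\|U-U_J\|_J^2$.

(c) Let $\delta_j$ be the jump of $\beta$ at $t_j$, with $\delta_0=\delta_m=0$. It vanishes at the deleted points. By \eqref{loc}, for $\xi\in P_j$,
\begin{equation}\label{vrep}
v(\xi,y)-\beta(\xi)=\delta_j\theta_j(\xi,y)-\delta_{j-1}\big(1-\theta_{j-1}(\xi,y)\big).
\end{equation}
We have $\theta_j=0$ on $A(P_j)$ and $\theta_{j-1}=1$ on $B(P_j)$. Lemma~\ref{L1} on $P_j$ and \eqref{greedy} thus imply
\[
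\|\theta_j(\cdot,y)\|_{P_j}^2\lesssim y_k/R_j^*\quad(j<m),\qquad
\|1-\theta_{j-1}(\cdot,y)\|_{P_j}^2\lesssim y_k/R_{j-1}^*\quad(j>1).
\]
From \eqref{vrep} and $\E_k(\theta_j)=1/R_j^*$ we obtain
\[
\E_k(v)+y_k^{-1}\sup_{y\in Y_k}\|v(\cdot,y)-\beta\|^2\lesssim\sum_{0<j<m}\delta_j^2/R_j^* .
\]
Only retained points with $R_j^*<\infty$ contribute. For these, write
\[
\delta_j=(\beta|_{P_{j+1}}-U_{j+1})+(U_{j+1}-U_j)+(U_j-\beta|_{P_j}).
\]
Since $|P_j|(U_j-\beta|_{P_j})^2\le\|\beta-U\|_{P_j}^2$, the estimates \eqref{del} and \eqref{P2} give
\[
\delta_j^2/R_j^*\lesssim\varepsilon_k(P_j\cup P_{j+1})+y_k^{-1}\|\beta-U\|^2_{P_j\cup P_{j+1}} .
\]
Summation over $j$ and the triangle inequality complete the proof.
\end{proof}

\begin{lem}\label{L3}
Each set $Q_k(\mu)$ is an interval or is empty. There are at most $n$ new labels, and at most $M$ of them are selected. Every new label $\mu$ satisfies
\begin{equation}\label{mass}
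\sum_k\frac{|Q_k(\mu)|}{y_k}\le\frac85\,\omega_\mu .
\end{equation}
\end{lem}

\begin{proof}
The first claim follows by induction. If two cells of level $k$ inherit $\mu$, then all cells between them lie in the interval $Q_{k-1}(\mu)$ and inherit $\mu$ too.

When a new label $\mu$ appears, all but at most two of the intervals $Q_{k_\mu-1}(\nu)$, $\nu\in\mathcal C_\mu$, lie in $J_\mu$. Their labels disappear and never return. Since level $0$ has $n$ labels, $\sum_\mu(|\mathcal C_\mu|-3)\le n$. As $|\mathcal C_\mu|\ge4$, there are at most $n$ new labels, and $\sum_\mu|\mathcal C_\mu|\le4n$.

An inherited label occupied at least one third of the cell. Hence $|Q_k(\mu)|\le3|Q_{k-1}(\mu)|$ for $k>k_\mu$, and \eqref{mass} follows from $y_k=8y_{k-1}$. For a new label $\nu$, we deduce
\[
\sum_{\mu:\,\nu\in\mathcal C_\mu}\omega_{\mu\nu}\le\sum_k\frac{|Q_{k-1}(\nu)|}{y_k}\le\frac{\omega_\nu}5 .
\]
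Further, $\omega_\mu=\sum_{\nu\in\mathcal C_\mu}\omega_{\mu\nu}$, so the definition of $\rho_\mu$ implies $\omega_\mu\rho_\mu\le|\mathcal C_\mu|+\sum_{\nu\in\mathcal C_\mu}\omega_{\mu\nu}\rho_\nu$. Summing over the new labels, we get $\sum\omega_\mu\rho_\mu\le4n+\frac15\sum\omega_\mu\rho_\mu$, that is,
\[
\sum_\mu\omega_\mu\rho_\mu\le5n .
\]
The numbers $W_\nu$ of the selected labels are sums of disjoint groups of these terms, and each of them exceeds $5n/(M+1)$. Hence fewer than $M+1$ labels are selected.
\end{proof}

\begin{thm}\label{T1}
For all $u\in X_i$,
\[
a_i(I_0u,I_0u)\lesssim\Big(1+\frac{n_i}{M_i+1}\Big)a_i(u,u).
\]
\end{thm}

\begin{proof}
Let $\beta_k$ and $\widetilde\beta_k$ be the step functions which equal $\overline u_\mu$ and $\overline u_{r(\mu)}$, respectively, on $Q_k(\mu)$. Put $e_k=\|\beta_k-U\|^2$, so that $e_0=0$.

We first estimate $e_k$. On a cell $J$ with a new label, $\beta_k=U_J$. If $J$ inherits $\mu$, then $J'=J\cap Q_{k-1}(\mu)$ satisfies $|J|\le3|J'|$, and
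\[
\|\beta_k-U\|_J^2\le3\|\overline u_\mu-U_J\|_{J'}^2+\|U-U_J\|_J^2
\le6\|\beta_{k-1}-U\|_J^2+7\|U-U_J\|_J^2 .
\]
By Lemma~\ref{L2}(b), $e_k/y_k\le\frac68\,e_{k-1}/y_{k-1}+C\varepsilon_k$. Hence Lemma~\ref{L2}(a) gives
\begin{equation}\label{ek}
\sum_{k=1}^Le_k/y_k\lesssim\E(u).
\end{equation}

Next, we pass from $\beta_k$ to $\widetilde\beta_k$. For a new label $\nu$, let $\sigma_\nu=\omega_{\nu\pi(\nu)}(\overline u_\nu-\overline u_{\pi(\nu)})^2$. By \eqref{ek},
\[
\sum_\nu\sigma_\nu\le\sum_{k=1}^Ly_k^{-1}\|\beta_k-\beta_{k-1}\|^2\le2\sum_{k=1}^Ly_k^{-1}(e_k+e_{k-1})\lesssim\E(u).
\]
Let $\mathcal P_\mu$ consist of the members of $\mu,\pi(\mu),\dots$ which precede $r(\mu)$. We have $\sum_{\nu\in\mathcal P_\mu}1/\omega_{\nu\pi(\nu)}\le\rho_\mu$, so the Schwarz inequality yields
\[
(\overline u_\mu-\overline u_{r(\mu)})^2\le\rho_\mu\sum_{\nu\in\mathcal P_\mu}\sigma_\nu .
\]
A label $\nu$ which occurs here is not selected. Therefore
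\[
\sum_{\mu:\,\nu\in\mathcal P_\mu}\omega_\mu\rho_\mu=W_\nu\le\frac{5n}{M+1}.
\]
Using \eqref{mass}, we arrive at
\begin{equation}\label{tilde}
\sum_{k=1}^Ly_k^{-1}\|\widetilde\beta_k-\beta_k\|^2\le\frac85\sum_{\mu\text{ new}}\omega_\mu(\overline u_\mu-\overline u_{r(\mu)})^2\le\frac{8n}{M+1}\sum_\nu\sigma_\nu\lesssim\frac n{M+1}\,\E(u).
\end{equation}

Finally, put $v_k=\sum_J\widetilde\beta_k|_J\,\chi_J$ on $S_k$ and $v=\sum_k\eta_k(g)v_k$ on $G$. The function $v$ is continuous and has the same nodal values as $I_0u$. Since $\sum_k\eta_k'=0$ and $v_0(\xi,y)=U(\xi)$,
\[
\partial_yv=\sum_{k=1}^L\big(\eta_k\,\partial_yv_k+\eta_k'\,(v_k-U)\big).
\]
For almost every $y$ at most two indices contribute, and $\int_0^1|\eta_k'|^2dy\le2/y_k$. By \eqref{energy}, Lemma~\ref{L2}(a) and (c), \eqref{ek} and \eqref{tilde},
\[
\E(I_0u)\le\E(v)\lesssim\sum_{k=1}^L\big(\varepsilon_k+y_k^{-1}\|\widetilde\beta_k-U\|^2\big)\lesssim\Big(1+\frac n{M+1}\Big)\E(u).
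\]
On the boundary edges $I_0u=u$, so \eqref{net} completes the proof.
\end{proof}

We now show that the coarse space is sparse.

\begin{thm}\label{T2}
At every node of $\mathcal T_i$, at most six of the functions $\Phi_\nu$ are nonzero. The matrix $\big(a_i(\Phi_\mu,\Phi_\nu)\big)_{\mu,\nu}$ has at most $Cn_i$ nonzero entries, where $C$ is an absolute constant.
\end{thm}

\begin{proof}
The $\Phi_\nu$ are sums of disjoint groups of the $\Psi_\mu$, so it suffices to consider the latter. At a node, at most two levels and three cells on each level contribute. This is the first claim.

Call two different labels $\mu,\nu$ \emph{coupled} if $\Psi_\mu(x)\Psi_\nu(x')\ne0$ for some nodes $x,x'$ which coincide or are joined by an edge $e\subset G$. The diagonal and the boundary edges account for at most $4n$ entries. It remains to count the coupled pairs. The difficulty is that an edge may cross many strips.

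Suppose that an edge $e$ crosses $S_l$, $l\ge1$, with one end point strictly below and one strictly above this strip. Then $e\cap S_l$ is a component of $S_l$. For any other component, the intervals $\Delta_p$ all lie on one side of $\Delta_e$. Hence $R_l(J)=\infty$ whenever an end point of $\Delta_e$ is interior to $J$, while $R_l(\Delta_e)=0$. It follows that $\Delta_e$ is one of the $P_j$ and that its end points are retained. So $\Delta_e$ is a cell, and it keeps its label through consecutive levels of this kind. We call a cell $J$ of level $l$ \emph{occupied} if $|J\cap\Delta_x|>0$ for some node $x\in S_l$. The cell $\Delta_e$ just described is not occupied.

Consider a coupled pair. Choose levels $k$ and $k'$ which give nonzero terms in $\Psi_\mu(x)$ and $\Psi_\nu(x')$, say with $k\le k'$. Choose $\xi$ inside $\Delta_e$, or inside $\Delta_x$ if $x=x'$, which is not an end point of any cell. Let $J^l$ be the cell of level $l$ containing $\xi$. Then $J^k$ is occupied, and $\mu$ is the label of $J^k$ or of a neighbor of $J^k$. The same holds for $J^{k'}$ and $\nu$. If $k+2\le l\le k'-2$, then $g(x)<y_{l-1}$ and $g(x')>y_{l+1}$. So these cells $J^l$ are not occupied and have one common label. Let $\mathcal L$ consist of this label, if there is one, and of the labels of $J^l$ and its neighbors on the remaining levels $l\in[k,k']$. There are at most four such levels. Thus $\mu,\nu\in\mathcal L$ and $|\mathcal L|\le13$.

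Draw each cell $J$ of level $l$ as the box $J\times[l,l+1]$. Mark each label independently with probability $1/7$, and give each marked label a region in three steps.
\begin{enumerate}
\item A marked label receives its own boxes.
\item If a box is occupied and not yet assigned, and a neighbor on the same level has a marked label, then the box is given to one such label.
\item Each remaining point joins the region of the nearest assigned box vertically below it, if there is one.
\end{enumerate}
The sets $Q_l(\mu)$ are intervals, and consecutive nonempty ones overlap. Hence the regions are polygons with connected and disjoint interiors. The graph in which two regions are adjacent if they share a boundary segment is therefore planar. As there are at most $2n$ labels, its expected number of edges is at most $3\cdot2n/7$.

With probability at least $7^{-2}(6/7)^{11}$, the only marked members of $\mathcal L$ are $\mu$ and $\nu$. We claim that their regions are then adjacent. In the first two steps, each box of $J^l$, $k\le l\le k'$, is given to $\mu$, to $\nu$, or to no label, and those of $J^k$ and $J^{k'}$ are assigned. If $J^k$ is given to $\nu$, then a neighbor of it has the label $\mu$, and the claim holds. The same applies if $J^{k'}$ is given to $\mu$. Otherwise, the vertical segment at $\xi$ from level $k$ to level $k'$ starts in the region of $\mu$ and ends in that of $\nu$. After the third step it is covered by these two regions, which proves the claim. Taking expectations, we find at most $(6n/7)\,7^2(7/6)^{11}<230n$ coupled pairs.
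\end{proof}

Theorem~\ref{T2} concerns the subdomain matrices. They are coupled by the mortar conditions in the same way as the subdomain matrices of the fine problem. We can now prove the main result.

\begin{thm}\label{T3}
Under the assumptions of Section~\ref{S2}, let $M_1,\dots,M_N$ be nonnegative integers. The coarse space of Section~\ref{S4} has at most $M_i$ enrichment functions in $\Omega_i$, it is sparse in the sense of Theorem~\ref{T2}, and
\[
\kappa(\mathbf{BA})\le C\max_i\Big(1+\frac{n_i}{M_i+1}\Big),
\]
where $C$ depends only on the lower bound for the angles of the triangles. In particular, $\kappa(\mathbf{BA})\le2C\max_in_i$ if all $M_i=0$, and $\kappa(\mathbf{BA})\le2C$ if all $M_i=n_i$.
\end{thm}

\begin{proof}
For $u\in V_h$, let $u^0$ be obtained by applying $I_0$ in each subdomain. It has the same traces as $u$. Hence $u^0\in V^{(0)}$, and $u^i=(u-u^0)|_{\Omega_i}$ belongs to $V^{(i)}$. Moreover,
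\[
\sum_{i=0}^Na(u^i,u^i)\le3a(u^0,u^0)+2a(u,u).
\]
The bound follows from Theorem~\ref{T1} and \eqref{ASM}, and the other claims from Lemma~\ref{L3} and Theorem~\ref{T2}.
\end{proof}

\section{Sharpness of the estimate}\label{S6}

In this section, $\Omega$ is a square divided into $3\times3$ equal squares. Each of them has a uniform mesh of $m\times m$ squares cut by diagonals, so that $H/h=m$ and $n_i=4m$. We scale the central subdomain to $\Omega_1=(0,m)^2$. The meshes match, so $V_h$ contains all continuous piecewise linear functions which vanish on $\partial\Omega$.

\begin{thm}\label{T4}
For all integers $m,s\ge1$ and $M\ge0$, there is a coefficient $\alpha$ with the following property. Consider any coarse space of the form described in Section~\ref{S3} such that $\Omega_1$ has at most $M$ enrichment functions, sparse or not, and at most $s$ of the functions $\Phi_z$ are nonzero at each node of $\mathcal T_1$. Then
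\[
\kappa(T)\gtrsim1+\frac{m}{s(M+1)} .
\]
\end{thm}

\begin{proof}
Put $q=2(M+1)$ and $l=\lfloor(m-1)/q\rfloor-1$, so that $m\le q(l+2)$. If $l<4s$, the claim follows from $\kappa\ge1$. Let $l\ge4s$, and consider the disjoint intervals $F_j=[(j-1)(l+1)+1,\,j(l+1)]\subset(0,m)$, $j=1,\dots,q$. We set
\[
\alpha=1\ \text{ on }F_j\times[0,1],\qquad\alpha=l^2\ \text{ on }F_j\times[1,2],\qquad\alpha=1/l\ \text{ elsewhere}.
\]
Fix a node $x_j\in F_j\times\{1\}$. It is joined to each node $z\in F_j\times\{0\}$ by one vertical edge and at most $l$ edges of $F_j\times\{1\}$. Hence
\begin{equation}\label{low}
\sum_{j=1}^q\ \sum_{z\in F_j\times\{0\}}(v(z)-v(x_j))^2\lesssim a_1(v,v),\qquad v\in X_1 .
\end{equation}

Let $\mathcal Z$ be the set of boundary nodes $z$ with $\Phi_z(x_j)\ne0$ for some $j$. Since $|\mathcal Z|\le sq$, at least $M+1$ of the sets $F_j\times\{0\}$ contain at most $2s$ nodes of $\mathcal Z$. Choose a unit vector $\tau\in\mathbb R^q$ which is supported on these indices and is orthogonal to $(\Phi_\mu(x_j))_j$ for every enrichment function $\Phi_\mu$. Let $u\in V_h$ be the continuous function which equals $\tau_j$ at the nodes of $(F_j\times[0,2])\setminus\mathcal Z$ and zero at all other nodes. It is constant where $\alpha=l^2$. The regions with $\alpha=1$ contribute $O(s)$ to its energy, and the rest contributes $O(1)$. Thus $a(u,u)\lesssim s$.

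In every splitting of $u$, the coarse component $v$ has the traces of $u$. As $u=0$ on $\mathcal Z$, only the enrichment functions contribute to $v(x_j)$. So $\sum_j\tau_j(\tau_j-v(x_j))=1$, and \eqref{low} and the Schwarz inequality give
\[
a(v,v)\gtrsim(l+1-2s)\sum_{j:\,\tau_j\ne0}(\tau_j-v(x_j))^2\ge l/2 .
\]
By \eqref{ASM}, $\kappa(T)\gtrsim l/s\ge m/(2qs)$.
\end{proof}

With $s=6$, this shows that the estimate of Theorem~\ref{T3} has the best possible worst-case order for every number of enrichment functions.

\begin{rem}\label{typeII}
The second eigenvalue problem of \cite{KMAR} compares $a_i$ with the form in which $\alpha$ is replaced, on the triangles touching $\partial\Omega_i$, by its minimum over these triangles. For this problem, \eqref{old} cannot hold with a constant independent of $\alpha$. Take $\alpha=1$ on the triangles of $\mathcal T_1$ touching $\partial\Omega_1$ and $\alpha=1/m$ elsewhere. All eigenvalues are then equal to one. Take $M_i=0$, and let $u\in V_h$ be continuous, equal to the first coordinate divided by $m$ on $\Omega_1$, and such that $|\nabla u|\lesssim1/m$ in $\Omega$. Then $a(u,u)\lesssim1/m$. A coarse function of \cite{KMAR} with the same traces is constant at the interior nodes of $\Omega_1$, while it equals $0$ and $1$ on two opposite sides. Its energy is therefore $\gtrsim m$, and $\kappa\gtrsim(H/h)^2$. This agrees with the quadratic upper bounds in \cite{DS} and \cite[Lemma~3.2]{YDS}. For the same coefficient, Theorem~\ref{T3} gives $O(H/h)$ with $M_i=0$.
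\end{rem}

\section{Conclusion}

We have replaced the single subdomain average of the additive average Schwarz method by a family of averages adapted to the coefficient. For piecewise linear mortar elements on shape regular meshes in two dimensions, and for every scalar coefficient, the condition number is at most $C\max_i(1+n_i/(M_i+1))$. The coarse basis has bounded overlap, the local coarse matrices have $O(n_i)$ nonzero entries, and the bound is sharp for such bases. We have not optimized the constants, analyzed the setup cost, or carried out numerical experiments. The proof depends on planarity and does not cover three dimensions.

\end{document}
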